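# The Order of Matrix Inequalities in Worst-Case Distortion Risk over Mixtures, with Application to Robust Portfolio Management

Claude

*Autonomous unpublished manuscript*

Zhu and Fukushima expressed the worst-case CVaR over all mixtures of $l$ scenario distributions as a minimization problem, which is a linear program on a sample space of $S$ points. We extend this result, on finite sample spaces, to every distortion that is a minimum of finitely many concave rational functions. The formula is exact and uses $O(S^2)$ linear matrix inequalities, whose orders are polynomial in $l$ and independent of $S$. Order $l$ suffices if the nonaffine pieces have negative second derivative on $[0,1]$. For minima of finitely many concave analytic functions we prove two converses, which apply to formulas valid for all loss vectors. If a piece is not rational, the orders cannot be kept $O(S^{1-\delta})$, for any $\delta>0$, while the number of inequalities is polynomial in $S$ with an exponent independent of $l$. If a piece is not affine, there are mixtures for which the orders $d_\nu\ge2$ must satisfy $\sum_\nu 2^{d_\nu}\ge 2^l$. Mean–Gini risk attains equality.

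Subject Classifications: Finance, portfolio: distortion risk, mixture uncertainty; Programming: robust optimization, semidefinite programming.

## 1 Introduction

A risk measure is useful in portfolio selection only if it can be optimized. For Conditional Value-at-Risk (CVaR), Rockafellar and Uryasev (2000) achieved this with one auxiliary threshold. Zhu and Fukushima (2005, Theorem 1) showed that one threshold is still enough when the distribution is an unknown mixture of $l$ given scenarios. After sampling, their formula is a linear program. Adding samples adds constraints, but each constraint remains a scalar inequality.

The minimax identity behind this result has since been generalized. Mao, Wang and Wu (2023) proved it for convex sets of distributions that are bounded in increasing convex order. Kuhn, Shafiee and Wiesemann (2024) treated optimized certainty equivalents. In these extensions the probabilities enter linearly once the threshold is fixed.

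Concave distortion risk measures, or spectral risk measures (Acerbi 2002), are harder because they may involve a continuum of thresholds. Bertsimas and Brown (2009) obtained linear programs for a known uniform distribution. Postek, den Hertog and Melenberg (2016) left tractability under uncertain probabilities open. Jin, Laeven and den Hertog (2025) gave an exact reformulation for divergence balls, with variables for every proper nonempty subset of the sample space, together with convergent approximation schemes.

We ask which distortions admit an exact formula for mixtures that has polynomially many constraints, each of a dimension independent of the number $S$ of samples. The constraints may be linear matrix inequalities (LMIs), which include linear and second-order cone constraints. We prove three results for finite sample spaces.

- If the distortion is a minimum of finitely many concave rational functions, $O(S^2)$ LMIs of order $l^{O(1)}$ suffice. Under a curvature condition the order is $l$. For CVaR the construction gives a linear program with $O(S+l)$ inequalities (Theorem 1).
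- If the distortion is analytic and nonaffine on some interval, there are mixtures of empirical distributions for which the orders $d_\nu\ge 2$ in any formula satisfy $\sum_\nu2^{d_\nu}\ge2^l$. Second-order cone formulas for these mixtures have size exponential in $l$ (Theorem 2).
- Among minima of finitely many concave analytic functions, rationality is necessary. If a piece is not rational, then for some mixtures either no formula exists, or a formula of polynomial size needs an LMI of order almost linear in $S$ (Theorem 3 and Corollary 1).

Our proofs use the correspondence between conic formulations and factorizations, due to Yannakakis (1991) and Gouveia, Parrilo and Thomas (2013). Fawzi (2019) and Averkov (2019) found sets that no finite number of small LMIs can represent. Such obstructions do not apply to semialgebraic distortions: closed convex semialgebraic sets in the plane are second-order cone representable (Scheiderer 2021), so the formulation by subsets needs only LMIs of order two. Our lower bounds must therefore weigh the order of the LMIs against their number, as Fawzi and Parrilo (2013) did for the cut polytope by a different method.

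Section 2 proves the formula and the lower bounds. Section 3 applies the formula to portfolio selection and gives an explicit version for mean–Gini risk under general distributions. Section 4 lists the remaining questions.

## 2 Minimization of Worst-Case Distortion Risk

A *distortion* is a continuous, concave, nondecreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. The risk of a loss $Z$ is

$$\rho(Z)=\int_0^\infty g(\Pr\{Z>s\})\,ds+\int_{-\infty}^0\big[g(\Pr\{Z>s\})-1\big]\,ds .$$

CVaR at level $\beta$ corresponds to $g(t)=\min\{t/(1-\beta),1\}$.

In this section the sample space is $\{1,\dots,S\}$, a loss is a vector $z\in\mathbb R^S$, and $\rho_\pi(z)$ is its risk under the probability vector $\pi$. We write $e$ for the vector of ones, $1_A$ for the indicator of a set $A$, and $q(A)=\sum_{k\in A}q_k$. The scenarios are probability vectors $\pi^1,\dots,\pi^l$. For $\lambda$ in the unit simplex $\Lambda\subset\mathbb R^l$, put $\pi_\lambda=\sum_i\lambda_i\pi^i$.

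**Definition 1** *The worst-case risk is $W(z)=\max_{\lambda\in\Lambda}\rho_{\pi_\lambda}(z)$. A formula for $W$ with orders $d_1,\dots,d_N$ is a system of affine equations and LMIs*

$$M_\nu(z,\theta,\xi)\succeq0,\qquad \nu=1,\dots,N,$$

*with $M_\nu$ affine and symmetric of order $d_\nu$, such that for all $(z,\theta)\in\mathbb R^S\times\mathbb R$ the system has a solution $\xi$ if and only if $W(z)\le\theta$.*

The coefficients are real numbers and may depend on $g$ and on the scenarios. An LMI of order one is a linear inequality.

Let $G$ be concave on $[0,1]$, and let $\pi$ be a probability vector. Number the states in any order and put $u_k=\pi_1+\dots+\pi_k$, with $u_0=0$. The *greedy vector* for this order is $q_k=G(u_k)-G(u_{k-1})$ (Edmonds 1970). Concavity gives

$$G(0)+q(A)\le G(\pi(A)),\tag{1}$$

with equality when $A$ is an initial segment of the order. Every loss can be written as $z=z_0e+\sum_rc_r1_{A_r}$ with $c_r\ge0$ and nested sets $A_r$, and then

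$$\rho_\pi(z)=z_0+\sum_rc_r\,g(\pi(A_r))=\max\{q^Tz:\ q\text{ greedy for }g\text{ and }\pi\}.\tag{2}$$

We also use the following minimax theorem (Fan 1953).

**Lemma 1** *Let $\mathcal U$ and $\mathcal V$ be nonempty compact convex sets in Euclidean spaces. If $\phi$ is continuous on $\mathcal U\times\mathcal V$, convex in its first argument and concave in its second, then $\min_{\mathcal U}\max_{\mathcal V}\phi=\max_{\mathcal V}\min_{\mathcal U}\phi$.*

### 2.1 Rational Distortions

Assume in this subsection that

$$g=\min\{g_1,\dots,g_J\},\quad\text{where each $g_j$ is rational, concave and without poles on }[0,1].\tag{3}$$

Let $\omega=(\lambda,q)$ range over the pairs in which $\lambda\in\Lambda$ and $q$ is greedy for $g$ and $\pi_\lambda$. Let $b=(A,T)$ range over the pairs in which $A$ is a set of states and $T$ is the tangent line of some $g_j$ at a point of $[0,1]$. By (1), the kernel

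$$s(\omega,b)=T(\pi_\lambda(A))-q(A)$$

is nonnegative. We say that a kernel has a *factorization with orders* $d_1,\dots,d_N$ if it equals $\sum_\nu\langle X_\nu(\omega),Y_\nu(b)\rangle$, where $X_\nu(\omega)$ and $Y_\nu(b)$ are positive semidefinite of order $d_\nu$.

**Lemma 2** *Suppose $s$ has such a factorization. Let $\mathcal E$ be the set of $(z,v)\in\mathbb R^S\times\mathbb R^l$ for which there are matrices $Y_\nu\succeq0$ with*

$$v^T\lambda-q^Tz=\sum_\nu\langle X_\nu(\omega),Y_\nu\rangle\quad\text{for all }\omega=(\lambda,q).\tag{4}$$

*Then, for every nonempty compact convex set $\Lambda'\subseteq\Lambda$,*

$$\max_{\lambda\in\Lambda'}\rho_{\pi_\lambda}(z)=\min_{v:\,(z,v)\in\mathcal E}\ \max_{\lambda\in\Lambda'}v^T\lambda.\tag{5}$$

**Proof.** If $(z,v)\in\mathcal E$, then (2) and (4) give $\rho_{\pi_\lambda}(z)\le v^T\lambda$ on $\Lambda$.

For the other direction, let $\mathcal H$ be the convex hull of the tangent lines. It is compact, and $g=\min_{T\in\mathcal H}T$. Decompose $z$ as in (2). By Lemma 1, there are $T_r\in\mathcal H$ such that the left-hand side of (5) equals

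$$\max_{\lambda\in\Lambda'}\Big[z_0+\sum_rc_rT_r(\pi_\lambda(A_r))\Big].$$

The bracket is $v^T\lambda$, where $v_i=z_0+\sum_rc_rT_r(\pi^i(A_r))$. Moreover,

$$v^T\lambda-q^Tz=\sum_rc_r\big[T_r(\pi_\lambda(A_r))-q(A_r)\big]$$

is a nonnegative combination of functions $s(\cdot,b)$. Hence (4) has a solution. □

The conditions (4) are linear equations in finitely many unknowns, so finitely many of them imply the rest. It remains to factor $s$. This rests on an exact expression for the slack in (1). Write $G[x,U]=(G(x)-G(U))/(x-U)$, with $G[U,U]=G'(U)$.

**Lemma 3** *Let $G$ be concave and differentiable on $[0,1]$, and let $q$ be greedy for $G$, $\pi$ and the order $1,\dots,S$. The functions $r_k(U)=G[u_{k-1},U]-G[u_k,U]$ are nonnegative on $[0,1]$, and for $U=\pi(A)$,*

$$G(U)-G(0)-q(A)=\sum_{k<k',\ k\notin A,\ k'\in A}\big(\pi_kr_{k'}(U)+\pi_{k'}r_k(U)\big).\tag{6}$$

**Proof.** Concavity makes $G[\cdot,U]$ nonincreasing, so $r_k\ge0$. Taking differences in

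$$G(u_k)-G(U)=(u_k-U)\Big(G[0,U]-\sum_{i\le k}r_i\Big)$$

gives

$$q_k=\pi_kG[0,U]+Ur_k-\sum_{\max(i,i')=k}\pi_ir_{i'}.$$

Summing over $k\in A$ and using $U=\pi(A)$, we obtain

$$q(A)=G(U)-G(0)+\sum_{i,i'\in A}\pi_ir_{i'}-\sum_{\max(i,i')\in A}\pi_ir_{i'}.$$

The pairs that do not cancel have their larger index in $A$ and their smaller index outside $A$. □

**Theorem 1** *Let $g$ satisfy (3). There is a constant $c$, depending only on $g$, such that for all $l$, $S$ and $\pi^1,\dots,\pi^l$,*

$$W(z)=\min_{v:\,(z,v)\in\mathcal E}\ \max_{1\le i\le l}v_i\qquad(z\in\mathbb R^S),\tag{7}$$

*and more generally (5) holds, for a set $\mathcal E$ described by auxiliary variables, linear equations and the following constraints.*

*(a) In general, at most $cS^2$ LMIs, each of order at most $cl^c$.*

*(b) If every nonaffine $g_j$ has $g_j''<0$ on $[0,1]$, at most $cl^cS$ LMIs of order $l$ and $cl^cS^2$ linear inequalities.*

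*(c) If every $g_j$ is affine, at most $cS$ linear inequalities.*

**Proof.** By Lemma 2 it suffices to factor $s$. We use separate blocks for different pieces, so we fix $G=g_j$ and write $T_t$ for its tangent at $t$. Put

$$\chi=1_A,\qquad a=(\pi^1(A),\dots,\pi^l(A)),\qquad U=\pi_\lambda(A)=\lambda^Ta .$$

*Step 1: passing from $g$ to $G$.* Fix $\omega=(\lambda,q)$. For $x\in[0,1]^S$, let $q'$ be greedy for $G$ and $\pi_\lambda$, with the states in decreasing order of $x$. Since $G\ge g$, (1) gives

$$G(0)+(q'-q)^Tx=\int_0^1\big[G(\pi_\lambda(\{x>\alpha\}))-q(\{x>\alpha\})\big]\,d\alpha\ge0 .$$

By Lemma 1 there is a convex combination $\bar q$ of greedy vectors for $G$ and $\pi_\lambda$, depending only on $\omega$, such that

$$h_0(\chi):=G(0)+(\bar q-q)^T\chi\ge0\quad\text{on }[0,1]^S .$$

With $H=G(0)+\bar q(A)$ we have $s=T_t(U)-H+h_0(\chi)$.

An affine function that is nonnegative on the cube is a nonnegative combination of the $2S+1$ functions $1$, $\chi_k$ and $1-\chi_k$. If $G$ is affine, then $T_t(U)=H$. This settles the affine pieces and proves (c). From now on $G$ is nonaffine.

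*Step 2: removing the denominator.* Write $G=P/Q$ with polynomials $P,Q$ and $Q>0$ on $[0,1]$. Put $\Delta_t(U)=T_t(U)-G(U)$. There are $c_0>0$ and an integer $n\ge1$ such that

$$\Delta_t(U)\ge c_0(U-t)^{2n}\quad\text{on }[0,1]^2.\tag{8}$$

To see this, write

$$\Delta_t(U)=(U-t)^2\int_0^1(1-x)\,\big|G''(t+x(U-t))\big|\,dx .$$

If the numerator of $G''$ has degree $n'$, its leading coefficient as a polynomial in $x$ is a fixed nonzero multiple of $(U-t)^{n'}$. By equivalence of norms on polynomials of degree at most $n'$, the integral is at least a positive constant times $|U-t|^{n'}$. In case (b) we take $n=1$.

Put $C=|G(0)|+\int_0^1|G'|$, and define the polynomial

$$E_t(U)=\Big(1-\frac{Q(U)}{\max_{[0,1]}Q}\Big)^K\Big(1-\frac{Q(U)}{Q(t)}\Big)^{2n}+\epsilon\,Q(U)(U-t)^{2n}.$$

The first factor tends to zero uniformly as $K\to\infty$, and the second is $O((U-t)^{2n})$. By (8), we can choose $K$ and $\epsilon>0$, depending only on $G$, so that

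$$0\le E_t(U)\le\min\{1/2,\ \Delta_t(U)/(4C)\}\quad\text{on }[0,1]^2 .$$

Since $Q$ divides $1-E_t$, both

$$\psi_t=(1-E_t)/Q\qquad\text{and}\qquad R_t=T_t-(1-E_t)G-CE_t$$

are polynomials in $U$ of bounded degree. On $[0,1]$ they satisfy $\psi_t>0$ and $R_t=\Delta_t-E_t(C-G)\ge\Delta_t/2$. Direct expansion gives

$$T_t(U)-H=\psi_t(U)\,Q(U)\big(G(U)-H\big)+E_t(U)(C-H)+R_t(U).$$

Here $h_1(\chi):=C-H$ is affine and nonnegative on the cube. Also,

$$Q(U)\,G[x,U]=\frac{P(U)-G(x)Q(U)}{U-x}$$

is a polynomial in $U$ of bounded degree. Multiply (6) by $Q(U)$ and average over the orders that make up $\bar q$. We obtain

$$s=\sum_{k\ne k'}(1-\chi_k)\chi_{k'}\,\varphi_{kk'}(U)\psi_t(U)+h_1(\chi)E_t(U)+R_t(U)+h_0(\chi).\tag{9}$$

Each $\varphi_{kk'}$ is a nonnegative combination of polynomials of the form $Qr_i$, and so is nonnegative on $[0,1]$. The coefficients of $\varphi_{kk'},h_0,h_1$ depend only on $\omega$. Those of $\psi_t,E_t,R_t$ depend only on $b$.

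*Step 3: proof of (a).* Choose $D$, depending only on $G$, so that all these polynomials have degree at most $2D+1$. By the Markov–Lukács theorem, such a polynomial that is nonnegative on $[0,1]$ equals $U\sigma_0(U)+(1-U)\sigma_1(U)$, where $\sigma_0,\sigma_1$ are sums of squares of polynomials of degree at most $D$ (see Powers and Reznick 2000).

The kernels $U=\lambda^Ta$ and $1-U=\lambda^T(e-a)$ have diagonal factorizations of order $l$. If the coefficients of $\sigma_i$ depend only on $\omega$, then $\sigma_i(\lambda^Ta)$ is a sum of squares of polynomials in $a$. Its Gram matrix gives a factorization of order at most $(l+1)^D$. If the coefficients depend only on $b$, use polynomials in $\lambda$ instead.

Orders add under sums, by block diagonal matrices, and multiply under products, by Kronecker products. After expanding $h_0$ and $h_1$ as in Step 1, (9) is therefore a sum of $O(S^2)$ kernels, each with a factorization of order at most $4l^2(l+1)^{2D}$.

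*Step 4: proof of (b).* In this case

$$-Q(U)\,\partial_xG[x,U],\qquad\psi_t(U),\qquad\frac{E_t(U)}{(U-t)^2},\qquad\frac{R_t(U)}{(U-t)^2}\qquad(x,t\in[0,1])$$

form a compact family of polynomials in $U$, all strictly positive on $[0,1]$. By Bernstein's theorem, a strictly positive polynomial has positive coefficients in the basis $U^i(1-U)^{D'-i}$ for all large $D'$ (see Powers and Reznick 2000). Positivity of these coefficients is an open condition and persists when $D'$ increases. Hence one $D'$ serves the whole family. Integrating in $x$ shows that $Qr_k$, and thus $\varphi_{kk'}$, has nonnegative coefficients in this basis.

Substitute $U=\lambda^Ta$ and $1-U=\lambda^T(e-a)$. Each of these kernels becomes a sum of at most $(2l)^{D'}$ kernels of order one. Finally,

$$(U-t)^2=\big\langle\lambda\lambda^T,\ (a-te)(a-te)^T\big\rangle$$

has order $l$, and this factor occurs in only $O(S)$ terms of (9). □

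**Remark 1** *Part (c) recovers a linear program for worst-case CVaR, as in Zhu and Fukushima (2005). Part (b) gives a linear program when $l=1$ and a second-order cone program when $l=2$. Both have $O(S^2)$ constraints, whatever the probabilities are.*

### 2.2 Lower Bounds on the Order

We now drop (3). Assume instead that

$$g\text{ is analytic with }g''<0\text{ on an open interval }\mathcal I\subset(0,1).\tag{10}$$

Then $g'>0$ on $\mathcal I$. The *standard mixture* with parameters $l\ge2$ and $m$ has the $S=lm$ states $(i,k)$, where $1\le i\le l$ and $1\le k\le m$. Its scenario $\pi^i$ is uniform on $(i,1),\dots,(i,m)$. This is the model obtained by drawing $m$ samples from each scenario.

Take integers $k_0$ and $h\ge1$ such that $[(k_0-h)/m,(k_0+h)/m]\subset\mathcal I$. There are $\gamma>0$ and $m_0$, depending only on $\mathcal I$, such that both $h=1$ and $h=\lfloor\gamma m\rfloor$ are possible for $m\ge m_0$. Put $\mu=k_0/m$ and, for $u,t\in(0,h/m)$,

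$$\kappa(t)=\frac{g'(\mu+t)}{g'(\mu-t)},\qquad\theta(t)=g(\mu+t)+\kappa(t)g(\mu-t),$$

$$B(u,t)=\theta(t)-g(\mu+u)-\kappa(t)g(\mu-u).$$

We have $\kappa'<0$ and $\partial_tB=\kappa'(t)\big(g(\mu-t)-g(\mu-u)\big)$. Consequently

$$B(u,u)=0,\qquad\partial_t^2B(u,u)>0.\tag{11}$$

Let $p=l-2$ and $\mathcal G=\{0,\dots,h\}^p$. From here on, $a$ and $b$ denote grid points.

We use three standard facts from Bochnak, Coste and Roy (1998). Projections of semialgebraic sets are semialgebraic. Semialgebraic surjections have semialgebraic sections. A semialgebraic function of one variable is analytic and algebraic between finitely many exceptional points.

**Lemma 4** *Suppose the standard mixture has a formula with orders $d_1,\dots,d_N$. Then there are an open interval $\mathcal T\subset(0,h/m)$ and finite lists $\mathcal Y_\nu(b)$, $b\in\mathcal G$, of nowhere zero analytic curves $y:\mathcal T\to\mathbb R^{d_\nu}$, with the following property. For every $u\in\mathcal T$ and $a\in\mathcal G$ there are finite lists $\mathcal W_\nu(a)$ of vectors in $\mathbb R^{d_\nu}$ such that:*

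*(i) For all $b\in\mathcal G$ and $t\in\mathcal T$,*

$$B(u,t)=\sum_\nu\sum_{w\in\mathcal W_\nu(a)}\sum_{y\in\mathcal Y_\nu(b)}\big(w^Ty(t)\big)^2 .$$

*(ii) For each $w\in\mathcal W_\nu(a)$ and $1\le i\le p$, there are sequences $w_n\to w$ and $\varepsilon_n\downarrow0$ such that*

$$w_n^T\,y\big(u+(b_i-a_i)\varepsilon_n\big)=0$$

*whenever $b$ agrees with $a$ in the first $i-1$ coordinates and $y\in\mathcal Y_\nu(b)$.*

*If $g$ is algebraic on $\mathcal I$, the curves have algebraic entries.*

**Proof.** *Certificates.* Restrict the variables to the affine hull of the feasible set, and restrict each $M_\nu$ to its range at a relative interior point. The system becomes strictly feasible and no order increases. Vectors obtained for the smaller orders can be padded with zeros.

If $q$ is greedy for some $\pi_\lambda$, then $\theta-q^Tz\ge0$ on the feasible set. Semidefinite duality therefore gives a *certificate* $x_0\ge0$, $X_\nu\succeq0$ with

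$$\theta-q^Tz=x_0+\sum_\nu\langle X_\nu,M_\nu(z,\theta,\xi)\rangle\tag{12}$$

on that set. Evaluating (12) at a strictly feasible point shows that all certificates of all such $q$ lie in one bounded set.

*The curves.* For $b\in\{0,\dots,h\}^l$, let $A^\pm(b)=\{(i,k):k\le k_0\pm b_i\}$. Their probabilities under $\pi_\lambda$ are $\mu\pm U$, where $U=\lambda^Tb/m$. Identify $b\in\mathcal G$ with $(b,h,0)$, and put

$$z(b,t)=1_{A^+(b)}+\kappa(t)1_{A^-(b)} .$$

By (2), its risk is $g(\mu+U)+\kappa(t)g(\mu-U)$. This is concave in $U$ and stationary at $U=t$, a value attained by mixing the last two scenarios. Hence $W(z(b,t))=\theta(t)$.

Since $W$ is semialgebraic, we can select a feasible $\xi$ for $(z(b,t),\theta(t))$ as a semialgebraic function of the value $\kappa(t)$. Let $\mathcal Y_\nu(b)$ consist of the columns of the positive semidefinite square root of $M_\nu$ at this point. On a suitable interval $\mathcal T$, each column is analytic and is either identically zero or nowhere zero. Discard the zero columns. If $g$ is algebraic, so are $\kappa$ and the remaining columns.

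*The vectors.* Fix $u$ and $a$. For small $\varepsilon\in\mathbb R^p_+$, define $\lambda\in\Lambda$ by

$$\lambda_i=m\varepsilon_i\ \ (i\le p),\qquad\lambda_{l-1}=\frac mh\Big(u-\sum_{i\le p}a_i\varepsilon_i\Big),\qquad\lambda_l=1-\sum_{i<l}\lambda_i .$$

Consider the following path of unit steps from $0$ to $(h,\dots,h)$. First raise coordinate $l-1$ to $h$. Next raise coordinates $1,\dots,p$, in turn, to $a_1,\dots,a_p$. Then raise coordinates $p,\dots,1$, in turn, to $h$. Finally raise coordinate $l$ to $h$.

The sets $A^\pm(b)$ along this path are nested. Fix an order of the states in which they are all initial segments, and let $q(\varepsilon)$ be its greedy vector. It is continuous in $\varepsilon$ and vanishes on states of probability zero.

Suppose $\varepsilon_{i+1}=\dots=\varepsilon_p=0$ and $b\in\mathcal G$ agrees with $a$ in the first $i-1$ coordinates. Some point of the path then agrees with $b$ in coordinates $1,\dots,i,l-1,l$. Thus $A^\pm(b)$ are initial segments up to null states, and

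$$\theta(t)-q(\varepsilon)^Tz(b,t)=B\big(u+(b_i-a_i)\varepsilon_i,\ t\big).\tag{13}$$

For $\varepsilon=0$, the left-hand side equals $B(u,t)$ for every $b\in\mathcal G$.

For small positive $\varepsilon$, choose a certificate $X^{(p)}(\varepsilon)$ of $q(\varepsilon)$. For $i=p,\dots,1$, let $X^{(i-1)}(\varepsilon_1,\dots,\varepsilon_{i-1})$ be a cluster point of $X^{(i)}(\varepsilon_1,\dots,\varepsilon_i)$ as $\varepsilon_i\downarrow0$. Then $X^{(i)}$ is a certificate of $q(\varepsilon_1,\dots,\varepsilon_i,0,\dots,0)$. Let $\mathcal W_\nu(a)$ consist of the columns of $(X^{(0)}_\nu)^{1/2}$.

Equation (12) now gives (i), since $B(u,u)=0$ forces $x_0=0$. For (ii), note that $X^{(0)}$ is a limit of certificates $X^{(i)}$ with $\varepsilon_i\downarrow0$. Let $w_n$ be the column of their square roots corresponding to $w$. The right-hand side of (13) vanishes at $t=u+(b_i-a_i)\varepsilon_i$, so every term of (12) vanishes there. □

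The next lemma limits how many grid points one LMI can serve. It adapts the familiar random-order proof of the Caro–Wei bound (see Alon and Spencer 2016).

**Lemma 5** *Let $\mathcal A\subseteq\mathcal G$, and let $\Gamma$ be a real matrix indexed by $\mathcal A\times\mathcal A$ with no zero on its diagonal. For $a\in\mathcal A$, let $N_i(a)$ be the number of distinct values $b_i$ among those $b\in\mathcal A$ that first differ from $a$ in coordinate $i$ and have $\Gamma(a,b)\ne0$. Then*

$$\sum_{a\in\mathcal A}\ \prod_{i=1}^p\frac1{1+N_i(a)}\le\operatorname{rank}\Gamma .$$

**Proof.** Choose an independent uniform random order of $\{0,\dots,h\}$ for each coordinate. Keep $a$ if, for every $i$, the value $a_i$ precedes the $N_i(a)$ values just described. The product is the probability of keeping $a$. In the resulting lexicographic order, the submatrix of $\Gamma$ on the kept points is triangular with nonzero diagonal. So at most $\operatorname{rank}\Gamma$ points are kept. Take expectations. □

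#### 2.2.1 Dependence on the Number of Scenarios

**Theorem 2** *Let $g$ satisfy (10), and let $l\ge2$ and $m\ge m_0$. Every formula for the standard mixture satisfies*

$$\sum_{\nu:\ d_\nu\ge2}2^{d_\nu}\ge2^l.\tag{14}$$

**Proof.** Take $h=1$ and fix $u\in\mathcal T$. By (11) and Lemma 4(i), $w^Ty(u)=0$ for all $w\in\mathcal W_\nu(a)$ and $y\in\mathcal Y_\nu(b)$. Differentiate (i) twice at $t=u$, with $b=a$. For each $a$ we find an index $\nu(a)$, a vector $w_a\in\mathcal W_{\nu(a)}(a)$ and a curve $y_a\in\mathcal Y_{\nu(a)}(a)$ with $w_a^Ty_a'(u)\ne0$.

Fix $\nu$ such that $\mathcal A=\{a:\nu(a)=\nu\}$ is nonempty, and set $\Gamma(a,b)=w_a^Ty_b'(u)$. Let $r\ge1$ be the dimension of the span of $\{y_b(u):b\in\mathcal A\}$. Every $w_a$ is orthogonal to this span, so

$$1\le\operatorname{rank}\Gamma\le d_\nu-r .$$

In particular $d_\nu\ge2$.

Fix $a\in\mathcal A$. For each $i$ with $N_i(a)=1$, choose $b^i\in\mathcal A$ that first differs from $a$ in coordinate $i$ and has $\Gamma(a,b^i)\ne0$. Apply Lemma 4(ii) to $w_a$ and $i$. The vectors $w_n$ are orthogonal to $y_a(u)$ and to every $y_{b^j}(u)$ with $j>i$. They are also orthogonal to $y_{b^i}(u+(b^i_i-a_i)\varepsilon_n)$. Hence, for large $n$,

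$$w_n^Ty_{b^i}(u)=-(b^i_i-a_i)\,\varepsilon_n\big(\Gamma(a,b^i)+o(1)\big)\ne0 .$$

Thus $y_{b^i}(u)$ lies outside the span of $y_a(u)$ and the later vectors $y_{b^j}(u)$. Since $y_a(u)\ne0$, all these vectors are linearly independent. It follows that $N_i(a)=1$ for at most $r-1$ coordinates $i$.

Lemma 5 gives $|\mathcal A|\le(d_\nu-r)2^{r-1}\le2^{d_\nu-2}$. Summing over $\nu$ and using $|\mathcal G|=2^{l-2}$ proves (14). □

**Remark 2** *Under the hypotheses of Theorem 2, no linear program is a formula for $W$. A second-order cone of dimension $k$ is representable by at most $k$ LMIs of order two, so a second-order cone formula has total cone dimension at least $2^{l-2}$. For $m=m_0$, a formula with polynomially many LMIs contains one of order at least $l-O(\log l)$. The order $l$ in Theorem 1(b) is therefore optimal up to this logarithmic term, unless $g$ is piecewise affine.*

#### 2.2.2 Dependence on the Number of Samples

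For irrational distortions we use an independence property of shifted algebraic functions.

**Lemma 6** *Let $\phi_1,\dots,\phi_r$ be real analytic algebraic functions on an open interval $\mathcal T$, linearly independent over $\mathbb R(t)$. Let $y_i=\sum_ky_i^k\phi_k$, $i=0,\dots,j$, where the $y_i^k$ are vectors of rational functions without poles on $\mathcal T$. Let $\alpha_0,\dots,\alpha_j$ be distinct real numbers. If the exterior product*

$$y_0(u+\alpha_0\varepsilon)\wedge y_1(u+\alpha_1\varepsilon)\wedge\dots\wedge y_j(u+\alpha_j\varepsilon)\tag{15}$$

*vanishes identically in $(u,\varepsilon)$, then it still does when $y_0$ is replaced by any $y_0^k$.*

**Proof.** Put $t=u+\alpha_0\varepsilon$ and $\delta_i=\alpha_i-\alpha_0\ne0$ for $i\ge1$. Take one coordinate of (15), expand $y_0$, and clear denominators. This gives

$$\sum_k\phi_k(t)\,\Phi_k(t,\varepsilon)=0,\tag{16}$$

where each $\Phi_k$ is a polynomial in $t$, $\varepsilon$ and the functions $\phi_{k'}(t+\delta_i\varepsilon)$. We must show that every $\Phi_k$ vanishes.

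The algebraic functions $\phi_{k'}$ have finitely many singular points in $\mathbb C$. Choose $t_0\in\mathcal T$ outside this set. Choose a complex path from $\varepsilon=0$ to a point of large modulus along which every $t_0+\delta_i\varepsilon$ avoids it. For $t$ near $t_0$, continue (16) analytically along this path. The factors $\phi_k(t)$ do not change.

For large $|\varepsilon|$, each continued function $\phi_{k'}(t+\delta_i\varepsilon)$ is a convergent Puiseux series at infinity in $t+\delta_i\varepsilon$. The binomial expansion of

$$(t+\delta_i\varepsilon)^\zeta=(\delta_i\varepsilon)^\zeta\big(1+t/(\delta_i\varepsilon)\big)^\zeta$$

turns it into a Puiseux series in $1/\varepsilon$ whose coefficients are polynomials in $t$. The same holds for each $\Phi_k$.

The $\phi_k$ are independent over $\mathbb C(t)$, as one sees by taking real and imaginary parts of a polynomial relation. Comparing powers of $\varepsilon$ in (16) therefore shows that each continued $\Phi_k$ is zero. Continuing back proves the lemma. □

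**Theorem 3** *Let $g$ satisfy (10), and suppose $g$ is not a rational function on $\mathcal I$.*

*(a) If $g$ is algebraic on $\mathcal I$, then for $l\ge2$ and $m\ge m_0$ every formula for the standard mixture satisfies*

$$\sum_\nu d_\nu^{\,l-1}\ge(\gamma m)^{l-2}.\tag{17}$$

*(b) If $g$ is not algebraic on $\mathcal I$, some mixture with $l=2$ and $S=3$ has no formula.*

**Proof.** (a) Take $h=\lfloor\gamma m\rfloor$ and apply Lemma 4. The functions $\theta$, $\kappa$ and the entries of all the curves generate a finite extension $\mathbb F$ of $\mathbb R(t)$. Choose a basis $\phi_1,\dots,\phi_r$, and write each curve as $y=\sum_ky^k\phi_k$ with rational $y^k$. Choose an $\mathbb R(t)$-linear map $\tau:\mathbb F\to\mathbb R(t)$ with $\tau(1)=1$. For fixed $u$, applying $\tau$ to $B(u,\cdot)$ gives

$$\tilde B(u,t)=\tilde\theta(t)-g(\mu+u)-\tilde\kappa(t)g(\mu-u),$$

where $\tilde\theta=\tau(\theta)$ and $\tilde\kappa=\tau(\kappa)$ are rational.

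The functions $\tilde B(u,u)$ and $\partial_t\tilde B(u,u)$ cannot both vanish identically. If they did, then $\tilde\theta'(u)=\tilde\kappa'(u)g(\mu-u)$. Since $g$ is not rational, $\tilde\kappa$ and $\tilde\theta$ would be constant. Differentiating $\tilde B(u,u)=0$ would then give $\kappa(u)=\tilde\kappa$, contrary to $\kappa'<0$.

Shrink $\mathcal T$ so that these two functions have no common zero, and so that $\tilde\theta$, $\tilde\kappa$ and all $\phi_k$, $y^k$ and $\tau(\phi_k\phi_{k'})$ have no poles. There are finitely many products (15) formed from curves with the same index $\nu$ and distinct integer shifts in $[-h,h]$. Choose $u\in\mathcal T$ so that each of them either vanishes identically or is nonzero at $(u,\varepsilon)$ for all small $\varepsilon>0$. By analyticity, this excludes only a discrete set of $u$.

For each $a\in\mathcal G$ there are an index $\nu(a)$, a vector $w_a\in\mathcal W_{\nu(a)}(a)$, a curve $y_a\in\mathcal Y_{\nu(a)}(a)$ and an index $k(a)$ such that

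$$w_a^T\,y_a^{k(a)}(u)\ne0 .$$

Otherwise, Lemma 4(i) with $b=a$ would give

$$B(u,t)=(t-u)^2\sum_{k,k'}f_{kk'}(t)\phi_k(t)\phi_{k'}(t)$$

with rational $f_{kk'}$ regular at $u$. Applying $\tau$, we would find that $\tilde B(u,\cdot)$ vanishes to second order at $u$, which has been excluded.

Fix $\nu$, let $\mathcal A=\{a:\nu(a)=\nu\}$, and set $\Gamma(a,b)=w_a^Ty_b^{k(b)}(u)$. This matrix has no zero on its diagonal and has rank at most $d_\nu$. We claim that $1+N_i(a)\le d_\nu$.

Take $a$ together with one point $b$ for each value counted by $N_i(a)$. These $1+N_i(a)$ points have distinct shifts $\alpha_b=b_i-a_i$, and all satisfy $\Gamma(a,b)\ne0$. By Lemma 4(ii) and continuity, for large $n$ each of them satisfies

$$w_n^Ty_b(u+\alpha_b\varepsilon_n)=0,\qquad w_n^Ty_b^{k(b)}(u+\alpha_b\varepsilon_n)\ne0.\tag{18}$$

Suppose the vectors $y_b(u+\alpha_b\varepsilon_n)$ are dependent, and take a minimal dependent subfamily. Its exterior product vanishes at $(u,\varepsilon_n)$, and hence identically, by the choice of $u$. For any member $b$, Lemma 6 then puts $y_b^{k(b)}(u+\alpha_b\varepsilon_n)$ in the span of the other members, since those are independent. This contradicts (18). So the vectors are independent, and the claim follows.

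Lemma 5 gives $|\mathcal A|\le d_\nu^{\,p+1}=d_\nu^{\,l-1}$. Since $|\mathcal G|=(h+1)^{l-2}$, summing over $\nu$ proves (17).

(b) Suppose every mixture with $l=2$ and $S=3$ has a formula, so that its function $W$ is semialgebraic. Take $s_1<s_2<s_3<s_4$ in $\mathcal I$. Let the two scenarios have $(\pi_1,\pi_1+\pi_2)$ equal to $(s_1,s_4)$ and $(s_2,s_3)$. Let $L$ be the affine map with $L(s_1)=s_4$ and $L(s_2)=s_3$. For $\alpha,\alpha'>0$,

$$W(\alpha+\alpha',\alpha',0)=\max_{s\in[s_1,s_2]}\big[\alpha g(s)+\alpha'g(L(s))\big].$$

The maximizer $s$ is unique, so the gradient in $(\alpha,\alpha')$ is $(g(s),g(L(s)))$. Every $s\in(s_1,s_2)$ occurs as a maximizer. The image of the gradient is therefore a semialgebraic arc, and $g$ and $g\circ L$ are algebraically dependent.

For each $D$, consider the Wronskian in $s$ of the functions $g(s)^ig(L(s))^j$ with $i+j\le D$. It is analytic on the connected set of pairs $(s,L)$ with $L$ affine and $s,L(s)\in\mathcal I$. The zero sets of these countably many Wronskians cover a nonempty open set. By Baire's theorem, one of them vanishes identically. For this $D$, the functions $g$ and $g\circ L$ satisfy a nonzero polynomial relation of degree at most $D$ for every $L$.

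Apply this to $L(s)=s+\varepsilon$ and to $L(s)=(1+\varepsilon)s$, on a fixed compact subinterval of $\mathcal I$. A linear substitution gives relations of degree at most $D$ between $g$ and $(g\circ L-g)/\varepsilon$. Normalize their coefficient vectors and let $\varepsilon\to0$ along a subsequence. Since $g$ is nonconstant, the limiting relations show that $g'(s)$ and $sg'(s)$ are algebraic over $\mathbb R(g)$. So is their quotient $s$. Hence $g$ is algebraic, a contradiction. □

Call a distortion *regular* if it is the minimum of finitely many *pieces*, each concave and continuous on $[0,1]$, analytic on $(0,1)$, and equal to $g$ on some open interval. CVaR and all distortions analytic on $(0,1)$ are regular.

**Corollary 1** *For a regular distortion, the following statements are equivalent.*

*(i) Every piece is a rational function.*

*(ii) There is a constant $c$ such that every mixture of $l$ scenarios on $S$ states has a formula with at most $cS^2$ LMIs, each of order at most $cl^c$.*

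*(iii) There are constants $c$, $\delta>0$ and $C_1,C_2,\dots$ such that every mixture of $l$ scenarios on $S$ states has a formula with at most $C_lS^c$ LMIs, each of order at most $C_lS^{1-\delta}$.*

**Proof.** Theorem 1(a) shows that (i) implies (ii), because the inequalities $v_i\le\theta$ form one diagonal LMI of order $l$. Clearly (ii) implies (iii).

Suppose (iii) holds and some piece is not rational. Then (10) holds on an interval where $g$ is not rational. By Theorem 3(b), $g$ is algebraic there. For fixed $l$, (17) gives $m^{l-2}=O(m^{c+(1-\delta)(l-1)})$ as $m\to\infty$. This is false when $\delta(l-1)>c+1$. □

## 3 Robust Portfolio Management Using Worst-Case Distortion Risk

Let $x\in\mathcal X$ be a portfolio, and let $f(x,y)$ be its loss when the return vector is $y$. The usual choice is $f(x,y)=-x^Ty$, with $\mathcal X$ a polyhedron expressing the budget, position limits and a minimum expected return in each scenario.

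### 3.1 Problem Formulation

Suppose the scenarios are supported on $y_{[1]},\dots,y_{[S]}$ and $g$ satisfies (3). Since $W$ is nondecreasing, Theorem 1 shows that minimizing the worst-case risk is equivalent to

$$\begin{aligned}\min\ \ &\theta\\ \text{s.t.}\ \ &x\in\mathcal X,\qquad(z,v)\in\mathcal E,\\ &v_i\le\theta,\qquad i=1,\dots,l,\\ &z_k\ge f(x,y_{[k]}),\qquad k=1,\dots,S.\end{aligned}\tag{19}$$

For linear losses and polyhedral $\mathcal X$, this is a semidefinite program. If the weights are restricted to a nonempty compact convex set $\Lambda'\subseteq\Lambda$, such as the intersection of $\Lambda$ with a box or an ellipsoid, the same set $\mathcal E$ applies. By (5), one replaces the constraints $v_i\le\theta$ with $\max_{\lambda\in\Lambda'}v^T\lambda\le\theta$.

For example, Theorem 1(a) covers the distortions $1-(1-t)^k$ for positive integers $k$. Theorem 1(b) covers $(1+\eta)t/(1+\eta t)$ for $\eta>0$. Their convex combinations with CVaR are also covered. In contrast, Theorem 3(a) applies to $t^r$ for rational $r\in(0,1)$, and Theorem 3(b) applies to the exponential distortion.

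### 3.2 Mean–Gini Risk under General Distributions

For $g(t)=t+\eta t(1-t)$ with $0<\eta\le1$, there is an explicit formula that needs no discretization. Allow arbitrary scenario distributions under which $f(x,y)$ is integrable. Let $Z_i$ and $Z_j'$ be independent losses under scenarios $i$ and $j$, and define

$$F_{ij}(x)=\mathbb E\Big[\frac{1-\eta}2\,(Z_i+Z_j')+\eta\max\{Z_i,Z_j'\}\Big].$$

These functions are convex in $x$ whenever $f$ is.

**Proposition 1** *For this distortion, the worst-case risk of $x$ over all mixtures equals*

$$\min\big\{\theta:\ P\succeq0,\ \ F_{ij}(x)+P_{ij}\le\theta\ \text{ for }i,j=1,\dots,l\big\},\tag{20}$$

*where $P$ is a symmetric matrix of order $l$.*

**Proof.** Since $g(t)=(1-\eta)t+\eta(1-(1-t)^2)$, the risk under weights $\lambda$ is $\lambda^TF\lambda$. If $(\theta,P)$ is feasible, then $\lambda^TF\lambda\le\theta-\lambda^TP\lambda\le\theta$ on $\Lambda$.

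Conversely, let $\lambda^*$ attain the maximum $\theta^*$. The risk is concave in $\lambda$, so $d^TFd\le0$ whenever $e^Td=0$. Hence

$$P=-(I-\lambda^*e^T)^TF(I-\lambda^*e^T)\succeq0 .$$

Optimality of $\lambda^*$ gives $(F\lambda^*)_i\le\theta^*$ for all $i$. Therefore $F_{ij}+P_{ij}=(F\lambda^*)_i+(F\lambda^*)_j-\theta^*\le\theta^*$. □

**Remark 3** *On a finite sample space, each $F_{ij}$ is a convex piecewise linear function of the loss vector. Thus (20) is a formula consisting of linear inequalities and a single LMI of order $l$. It attains equality in (14) for every $l\ge2$.*

## 4 Conclusions and Future Directions

On finite sample spaces, the mixture formula for worst-case CVaR extends to minima of finitely many concave rational distortions, with LMIs whose order does not depend on the sample size. Among regular distortions, no other distortion admits such an extension with a number of LMIs polynomial in $S$, the exponent being independent of $l$. Unless a regular distortion is piecewise affine, polynomial size also forces an LMI of order at least $l-O(\log l)$ for some mixtures.

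These results count constraints with real coefficients. They do not bound the cost of computing the coefficients in (4), and the constant $c$ in Theorem 1 may be large. The lower bounds concern formulas valid for all loss vectors, so a model with few assets may have a smaller description. We do not know whether the factor $S^2$ is optimal. Piecewise rational distortions that are not of the form (3), such as differentiable quadratic splines with a genuine knot, are covered by Theorem 2 but not by Theorem 1 or Corollary 1.
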